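# Log-concave transport: Entropic optimal transport without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider drawing a sample from the entropic optimal transport plan, or Schrödinger bridge, between two smooth and strongly log-concave densities on $\mathbb R^d$ given by value and gradient oracles. Each marginal is easy to sample, but the known guarantees for the plan either cost $e^{\Omega(d)}$ or count iterations on functions of $d$ variables. We show that the problem is solvable in polynomial time at every fixed level of regularization. For marginals with unit strong convexity and condition number $\kappa$, a multilevel Langevin algorithm reaches Wasserstein error $\delta\sqrt d$ with $\kappa^2\,\mathrm{poly}(1/\delta)$ gradient queries, independently of $d$. An accept-reject correction then reaches total variation error $\delta$ with $\mathrm{poly}(\kappa,d,\log(1/\delta))$ queries. The degrees of these polynomials depend only on the regularization. As a consequence, the unregularized Brenier map and the 2-Wasserstein distance can be approximated to error $\delta\sqrt d$ with a number of queries that does not depend on the dimension.

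## 1 Introduction

Finding an economical coupling of two distributions is a basic task in statistics and machine learning. The version most used in practice is entropic optimal transport (Cuturi, 2013). Given distributions $\mu_0,\mu_1$ on $\mathbb R^d$ and a parameter $\varepsilon>0$, it asks for the coupling

$$
\gamma=\arg\min_{\gamma'}\Big\{\int \tfrac12|x-y|^2\,d\gamma'+\varepsilon\,\mathrm{KL}(\gamma'\,\|\,\mu_0\otimes\mu_1)\Big\}. \tag{1}
$$

Joining the two components of $\gamma$ by a Brownian bridge gives the Schrödinger bridge (Léonard, 2014), which underlies a family of generative models and Monte Carlo methods (Bernton et al., 2019; De Bortoli et al., 2021). As $\varepsilon\to0$, the plan approaches the optimal transport map.

This paper concerns marginals $\mu_i\propto e^{-V_i}$ with smooth and strongly convex potentials. A single such distribution can be sampled in time polynomial in $d$ (Dalalyan, 2017), and with logarithmic dependence on the error tolerance (Dwivedi et al., 2019). These results do not apply to $\gamma$, because its density involves two unknown functions on $\mathbb R^d$ that solve a nonlinear integral equation.

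Earlier work handles these functions in two ways. One can replace the marginals by finite samples, and the resulting guarantees need exponentially many points. One can also analyze Sinkhorn's iteration on the functions themselves. That iteration converges quickly, but each step evaluates a $d$-dimensional integral at every point of $\mathbb R^d$. To our knowledge, apart from special cases such as Gaussians (Janati et al., 2020), it has been open whether $\gamma$ can be sampled in time polynomial in $d$, even for $\varepsilon=1$ and $I\preceq\nabla^2V_i\preceq 2I$.

**Our contributions.** We answer this question affirmatively for every fixed regularization. Our first result is a sampler whose number of gradient queries is independent of the dimension and polynomial in the inverse Wasserstein tolerance. Our second result is a sampler with a total variation guarantee, whose cost is polynomial in $d$ and in the logarithm of the inverse tolerance. We also obtain a dimension-free approximation scheme for unregularized transport. The main tool is a measure of error under which Sinkhorn's iteration contracts for every $\varepsilon>0$. This contraction tolerates random errors that are not gradients. The degrees of our polynomials grow as $\varepsilon\to0$, and we do not obtain a bound that is also polynomial in $1/\varepsilon$.

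Section 2 gives background and our assumptions. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $W_2$ for the 2-Wasserstein distance, and $\omega(x)=\sqrt{d+|x|^2}$. For $i\in\{0,1\}$ we set $\bar\imath=1-i$. A Markov kernel acts on functions by $Pg(x)=\int g(y)P(x,dy)$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Background and problem set-up

### 2.1 Entropic plans and Sinkhorn's iteration

Let $s=1/\varepsilon$. For a function $\psi$ on $\mathbb R^d$, define

$$
P_i^\psi(x,dy)\propto e^{s\langle x,y\rangle-V_{\bar\imath}(y)-\psi(y)}\,dy,
\qquad
\mathcal S_i\psi(x)=\log\frac{\int e^{s\langle x,y\rangle-V_{\bar\imath}(y)-\psi(y)}\,dy}{\int e^{-V_{\bar\imath}(y)-\psi(y)}\,dy}.
$$

The gradient of $\mathcal S_i\psi$ at $x$ is $s$ times the mean of $P_i^\psi(x,\cdot)$. Its Hessian is $s^2$ times the covariance.

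For marginals with finite second moments, problem (1) has a unique solution, and it has the form

$$
\gamma(dx,dy)\propto e^{s\langle x,y\rangle-\Lambda_0(x)-\Lambda_1(y)}\mu_0(dx)\mu_1(dy),
\qquad \Lambda_i=\mathcal S_i\Lambda_{\bar\imath} \tag{2}
$$

(see Nutz, 2021). The function $\mathcal S_i\Lambda_{\bar\imath}$ is convex and finite almost everywhere. It is therefore finite and smooth everywhere, and we use this version of $\Lambda_i$. Note that $\Lambda_i(0)=0$.

The kernel $P_i:=P_i^{\Lambda_{\bar\imath}}$ is the conditional law of component $\bar\imath$ given component $i$. Its mean $T_i(x)$ is the *entropic map*, and $\nabla\Lambda_i=sT_i$. Sinkhorn's iteration solves (2) by applying $\mathcal S_0$ and $\mathcal S_1$ alternately.

### 2.2 Existing approaches

**Discretized marginals.** Suppose that each marginal is replaced by $n$ independent samples. The known error bounds have order $n^{-1/2}$, with a prefactor exponential either in $d$ (Genevay et al., 2019; Mena and Niles-Weed, 2019) or in $R^2/\varepsilon$, where $R$ is the radius of the supports (Stromme, 2023; Rigollet and Stromme, 2025). For our marginals the effective value of $R^2$ is of order $d$.

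A plan supported on the samples cannot avoid this cost. Take standard Gaussian marginals and $\varepsilon=1$, so that $\mathbb E_\gamma\langle X,Y\rangle=\frac{\sqrt5-1}{2}d$. For $n\le e^d$, the largest inner product between two independent sets of $n$ samples is of order at most $\sqrt{d\log n}$. Hence every such plan is at distance $\Omega(\sqrt d)$ from $\gamma$ unless $n=e^{\Omega(d)}$.

**Iterations on functions.** Conforti et al. (2023) proved exponential convergence of the Sinkhorn iterates and their gradients for a class that includes strongly log-concave marginals, when $\varepsilon$ is large enough. Chiarini et al. (2024) proved exponential convergence in relative entropy for every $\varepsilon$; see also Chizat et al. (2024). These results count exact applications of $\mathcal S_i$. Nesting an ordinary Monte Carlo estimate inside each application multiplies the cost by a polynomial factor per iteration, so logarithmically many iterations already give a superpolynomial total.

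### 2.3 Problem set-up

We assume that $V_0,V_1$ are twice continuously differentiable, that $mI\preceq\nabla^2V_i\preceq LI$, and that their minimizers are known. A query returns $V_i(x)$ and $\nabla V_i(x)$. Define

$$
\kappa=L/m,\qquad K=\max\{1,\ 1/(m\varepsilon)\}.
$$

Translating a marginal translates the corresponding component of $\gamma$. Multiplying both components by $\sqrt m$ replaces $\varepsilon$ with $m\varepsilon$. We may therefore assume throughout that

$$
I\preceq\nabla^2V_i\preceq\kappa I,\qquad \nabla V_i(0)=0,\qquad K=\max\{1,s\}. \tag{3}
$$

In these units $\mathbb E_{\mu_i}|X|^2\le d$, so $\sqrt d$ is the natural scale for Wasserstein errors. Table 1 summarizes the guarantees.

| Method | Guarantee | Cost |
|---|---|---|
| Plan supported on samples | $W_2\le\delta\sqrt d$ | $e^{\Omega(d)}$ samples |
| Sinkhorn on functions | exponential convergence | no bound per iteration |
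| Theorem 1 | $W_2\le\delta\sqrt d$ | $\kappa^2\,\mathrm{poly}(1/\delta)$ queries |
| Theorem 2 | $\mathrm{TV}\le\delta$ | $\mathrm{poly}(\kappa,d,\log(1/\delta))$ queries |

*Table 1. Cost of sampling $\gamma$ under (3), for fixed $K$ and small $\delta$.*

## 3 Main results

### 3.1 Dimension-free bounds in Wasserstein distance

The conditional law $P_i(x,\cdot)$ is stationary for the Langevin diffusion

$$
dY_t=\big(sx-\nabla V_{\bar\imath}(Y_t)-sT_{\bar\imath}(Y_t)\big)\,dt+\sqrt2\,dB_t. \tag{4}
$$

The unknown term $T_{\bar\imath}(y)$ is the mean of the opposite conditional law, so a recursive call can estimate it. We write this estimate as a telescoping sum over levels of accuracy and evaluate the expensive terms rarely. This is the principle of multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015) and of multilevel Picard iteration (E et al., 2021; Hutzenthaler et al., 2022).

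Set $M=C_0K^{11}$ for a large universal constant $C_0$.

> **Algorithm 1: the sampler $\mathsf Y_{i,n}(x,B)$.**
>
> *Input:* a side $i$, a level $n\ge0$, a point $x$ and a Brownian path $(B_t)_{t\le0}$.
>
> 1. If $n=0$, return $0$.
> 2. Draw $\tau$ uniformly from $[0,M]$. Set $Y_{-\tau}=\mathsf Y_{i,n-1}(x,B^\tau)$, where $B^\tau_t=B_{t-\tau}-B_{-\tau}$.
> 3. On $(-\tau,0]$, run independent Poisson clocks $j=0,\dots,n-1$, with rates $\lambda_0=\kappa^2M4^n$ and $\lambda_j=M4^{n-j}$ for $j\ge1$. Between rings, let $dY_t=\sqrt2\,dB_t$.
> 4. When clock $j$ rings at state $y$, jump to $y+F_j(y)/\lambda_j$, where
> $$F_0(y)=sx-\nabla V_{\bar\imath}(y),\qquad F_j(y)=-s\big[\mathsf Y_{\bar\imath,j}(y,B')-\mathsf Y_{\bar\imath,j-1}(y,B')\big]\quad(j\ge1).$$
> The Brownian path $B'$ is drawn afresh at each ring and is shared by the two calls.
> 5. Return $Y_0$.

All other randomness is independent across calls. Each Brownian path is needed at finitely many times and is generated on demand.

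**Theorem 1.** *Assume (3), and let $\delta\in(0,1/2]$. Each of the following tasks can be performed with at most*

$$
\kappa^2\,(K/\delta)^{cK\log(2K)}
$$

*gradient queries in expectation.*

*(a) Given $i$ and $x\in\mathbb R^d$, output a point whose law is within $W_2$-distance $\delta\,\omega(x)$ of $P_i(x,\cdot)$.*

*(b) Output a pair whose law is within $W_2$-distance $\delta\sqrt d$ of $\gamma$.*

The proof is in Section 4.2. The bound does not involve $d$, and the exponent of $\kappa$ does not involve $K$. The same bound holds for the expected number of vector operations, so the running time is linear in $d$.

### 3.2 High-accuracy bounds in total variation

The dependence on the tolerance can be improved exponentially, at a polynomial price in the dimension.

**Theorem 2.** *Assume (3), and let $\delta\in(0,1/10]$. There is an algorithm whose output law is within total variation distance $\delta$ of $\gamma$, and which on every run makes at most*

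$$
\big(\kappa K d\log(1/\delta)\big)^{cK\log(2K)}
$$

*queries.*

Section 4.5 contains the algorithm and its analysis. The algorithm uses Theorem 1 only to compute the potentials $\Lambda_i$ to additive accuracy of order $(K\log(K/\delta))^{-2}$. It proposes points from the plan defined by these rough potentials. An accept-reject step then removes the remaining error without computing it. The arithmetic cost obeys a bound of the same form.

### 3.3 Unregularized optimal transport

Let $\nabla\phi$ be the Brenier map from $\mu_0$ to $\mu_1$, that is, the optimal map for the quadratic cost.

**Corollary 3.** *Assume (3), and let $\delta\in(0,1/2]$. Each of the following tasks can be performed with at most*

$$
\exp\big(c\sqrt\kappa\,\delta^{-2}\log^3(\kappa/\delta)\big)
$$

*gradient queries in expectation.*

*(a) Given $X\sim\mu_0$, output $\widehat Y$ with $\mathbb E|\widehat Y-\nabla\phi(X)|^2\le\delta^2d$.*

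*(b) Output $\widehat W$ with $\mathbb E(\widehat W-W_2(\mu_0,\mu_1))^2\le\delta^2d$.*

The proof is in Section 4.6. Thus, for fixed $\kappa$ and fixed accuracy per coordinate, the optimal map can be evaluated with a constant number of queries in any dimension.

## 4 Proofs

Section 4.1 states three lemmas, from which Section 4.2 derives Theorem 1. Sections 4.3 and 4.4 prove the two main lemmas. Sections 4.5 and 4.6 prove Theorem 2 and Corollary 3.

### 4.1 The monotonicity gap and auxiliary results

Let $Y_i^*(x,B)$ be the value at time $0$ of the stationary solution of (4) driven by $B$. It has law $P_i(x,\cdot)$. Define

$$
\rho=\Big(1+\frac1{8K}\Big)^{-1},\qquad w_i(x)=|x|^2+s\langle x,T_i(x)\rangle+10K^4d.
$$

**Lemma 4.** *The following hold for all $x,x'$.*

*(a) The map $T_i$ is monotone and $s$-Lipschitz. Moreover, $|T_i(x)|^2\le5K^2\omega(x)^2$ and $\mathbb E|Y_i^*(x,B)|^2\le6K^2\omega(x)^2$.*

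*(b) $|Y_i^*(x,B)-Y_i^*(x',B)|\le s|x-x'|$.*

*(c) $\frac12\omega^2\le w_i\le13K^4\omega^2$ and $P_iw_{\bar\imath}\le w_i/\rho$.*

The proof is in Appendix A.

A direct coupling shows only that one Sinkhorn step multiplies the uniform error of the entropic map by at most $s$. This gives no contraction when $s\ge1$. We instead measure the error of a vector field $R$ by its *monotonicity gap*

$$
Q_i[R](x,x')=-s\,\langle x-x',\,R(x)-T_i(x')\rangle-\tfrac12|x-x'|^2. \tag{5}
$$

This is a regularized form of the gap functions used for monotone operators (Fitzpatrick, 1988). Below, $\sup Q$ denotes the supremum over both arguments.

**Lemma 5.** *Let $s>0$.*

*(a) If $a=\sup_x|R(x)-T_i(x)|$, then*

$$
\frac{s^2a^2}{4s^2+2}\le\sup Q_i[R]\le\frac{s^2a^2}{2}.
$$

*(b) If $\psi$ is convex with Lipschitz gradient, then*

$$
\sup Q_i\big[s^{-1}\nabla\mathcal S_i\psi\big]\le\frac{s}{1+s}\,\sup Q_{\bar\imath}\big[s^{-1}\nabla\psi\big].
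$$

The next lemma carries this contraction over to Algorithm 1. Write $T_{i,n}(x)=\mathbb E\,\mathsf Y_{i,n}(x,B)$ and $A=5K^4$.

**Lemma 6.** *For all $n\ge0$, both sides $i$, and all $x,x'$,*

$$
Q_i[T_{i,n}](x,x')\le A\rho^nw_i(x'), \tag{6}
$$

$$
\mathbb E|\mathsf Y_{i,n}(x,B)-Y_i^*(x,B)|^2\le6A\rho^nw_i(x)\le390K^8\rho^n\omega(x)^2. \tag{7}
$$

Lemmas 4 and 6 also hold for $s=0$, in which case $P_i(x,\cdot)=\mu_{\bar\imath}$ and $K=1$.

### 4.2 Proof of Theorem 1

Since $\rho\le e^{-1/(16K)}$, the bound (7) gives the accuracy in part (a) at level

$$
n=\lceil16K\log(390K^8/\delta^2)\rceil\le CK\log(K/\delta).
$$

Let $c_n$ be the expected total number of calls and clock rings generated by a call at level $n$. This number does not depend on $x$. We have $c_0=1$, and since $\mathbb E\tau=M/2$,

$$
c_n\le1+c_{n-1}+\frac{M^2}{2}\Big[\kappa^24^n+\sum_{j=1}^{n-1}4^{n-j}(1+c_j+c_{j-1})\Big].
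$$

We claim that $c_n\le\kappa^2\Theta^n$ with $\Theta=16M^2$. If this holds below level $n$, the right side is at most

$$
2\kappa^2\Theta^{n-1}+\tfrac32M^2\kappa^2\Theta^n\sum_{l\ge1}(4/\Theta)^l\le\kappa^2\Theta^n.
$$

Part (a) follows because $\log\Theta\le C\log(2K)$.

For part (b), apply part (a) with $s=0$, $i=1$ and $x=0$. This gives a point $\widehat X$ coupled with $X\sim\mu_0$ so that $\|\widehat X-X\|_{L^2}\le\delta\sqrt d/(8K)$. With an independent path $B$, set $\widehat Y=\mathsf Y_{0,n}(\widehat X,B)$, where $n$ is chosen for tolerance $\delta/4$. Set $Y=Y_0^*(X,B)$, so that $(X,Y)\sim\gamma$. By Lemma 4(b),

$$
\|\widehat Y-Y\|_{L^2}\le\tfrac\delta4\|\omega(\widehat X)\|_{L^2}+K\|\widehat X-X\|_{L^2}\le\tfrac58\delta\sqrt d.
$$

Adding the errors of the two components completes the proof. ∎

### 4.3 Proof of Lemma 5

Write $z=x-x'$.

**Part (a).** Monotonicity of $T_i$ gives $Q_i[R](x,x')\le sa|z|-\frac12|z|^2\le s^2a^2/2$.

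For the lower bound, fix $x$, let $v=R(x)-T_i(x)$, and take $x'=x+tv$ with $t>0$. Since $T_i$ is $s$-Lipschitz,

$$
Q_i[R](x,x')\ge|v|^2\big(st-s^2t^2-t^2/2\big).
$$

The choice $t=s/(2s^2+1)$ gives the claim.

**Part (b).** Let $R=s^{-1}\nabla\psi$, $R^+=s^{-1}\nabla\mathcal S_i\psi$ and $q=\sup Q_{\bar\imath}[R]$. Let $Y_t$ and $Y'_t$ be the stationary Langevin diffusions for $P_i^\psi(x,\cdot)$ and $P_i(x',\cdot)$, driven by the same Brownian path. Their difference $Z_t=Y_t-Y'_t$ is stationary and differentiable in time, and $\mathbb EZ_t=R^+(x)-T_i(x')$. Hence

$$
\begin{aligned}
0=\tfrac12\tfrac{d}{dt}\mathbb E|Z_t|^2
&=\mathbb E\big\langle Z_t,\ sz-\nabla V_{\bar\imath}(Y_t)+\nabla V_{\bar\imath}(Y_t')-sR(Y_t)+sT_{\bar\imath}(Y'_t)\big\rangle\\
&\le s\langle z,\mathbb EZ_t\rangle-\tfrac12\mathbb E|Z_t|^2+q,
\end{aligned}
$$

where we used the strong convexity of $V_{\bar\imath}$ and definition (5). With $Q^+=Q_i[R^+](x,x')$, this reads

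$$
Q^++\tfrac12\big(|z|^2+\mathbb E|Z_t|^2\big)\le q.
$$

We also have $Q^+\le s|z|\,|\mathbb EZ_t|\le\frac s2(|z|^2+\mathbb E|Z_t|^2)$. Together these give $(1+1/s)Q^+\le q$. ∎

### 4.4 Proof of Lemma 6

We use induction on $n$, for both sides at once. The last inequality in (7) follows from Lemma 4(c).

For $n=0$ we have $T_{i,0}=0$. Lemma 4 gives $Q_i[0](x,x')\le\frac{s^2}2|T_i(x')|^2\le Aw_i(x')$ and $\mathbb E|Y_i^*(x,B)|^2\le12K^2w_i(x)$, as required.

Now let $n\ge1$, and assume (6) and (7) at all lower levels. Fix $x,x'$, and write $z=x-x'$ and $w=w_i(x')$.

**The coupled processes.** Let $Y'$ be the stationary solution of (4) with parameter $x'$, driven by $B$. Shift time so that step 3 of Algorithm 1 starts at time $0$. Brownian increments are stationary, so the law of the shifted pair $(Y,Y')$ does not depend on $\tau$. We may therefore run the pair on $[0,M]$ and read it at the independent uniform time $\tau$.

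Put $Z_t=Y_t-Y'_t$ and $f(t)=\mathbb E|Z_t|^2$. Then

$$
\mathbb EZ_\tau=T_{i,n}(x)-T_i(x'),\qquad
\bar f:=\frac1M\int_0^Mf(t)\,dt=\mathbb E|\mathsf Y_{i,n}(x,B)-Y_i^*(x',B)|^2.
$$

By Lemma 4(c),

$$
\omega(x)^2\le4w+2|z|^2,\qquad \mathbb E\,\omega(Y_t)^2\le5w+2f(t). \tag{8}
$$

The process starts from the output at level $n-1$. Hence (7) at that level and Lemma 4(b) give

$$
f(0)\le780K^8\rho^{n-1}\omega(x)^2+2K^2|z|^2\le CK^8(\rho^nw+|z|^2). \tag{9}
$$

**The jumps.** The means of the jumps telescope:

$$
\sum_{j=0}^{n-1}\mathbb EF_j(y)=sx-\nabla V_{\bar\imath}(y)-sT_{\bar\imath,n-1}(y). \tag{10}
$$

For $j\ge1$, both calls in $F_j(y)$ approximate the same point $Y^*_{\bar\imath}(y,B')$. Thus (7) gives $\mathbb E|F_j(y)|^2\le CK^{10}\rho^j\omega(y)^2$. We also have $|F_0(y)|^2\le2K^2|x|^2+2\kappa^2|y|^2$.

The jump rates are finite and these bounds are quadratic in $y$, so $f$ is bounded on $[0,M]$. Since $4\rho\ge2$, we have $\sum_{j<n}4^{j-n}\rho^j\le\rho^n$. Using (8), we obtain

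$$
\sigma^2(t):=\sum_{j=0}^{n-1}\frac{\mathbb E|F_j(Y_t)|^2}{\lambda_j}\le\frac{CK^{10}}{M}\big(\rho^nw+|z|^2+f(t)\big). \tag{11}
$$

**The energy inequality.** The Brownian terms cancel in $Z_t$. Dynkin's formula and (10) give, for almost every $t$,

$$
\tfrac12f'(t)=\mathbb E\big\langle Z_t,\ sz-\nabla V_{\bar\imath}(Y_t)+\nabla V_{\bar\imath}(Y'_t)-sT_{\bar\imath,n-1}(Y_t)+sT_{\bar\imath}(Y'_t)\big\rangle+\tfrac12\sigma^2(t).
$$

By (6) at level $n-1$,

$$
-s\big\langle Z_t,\,T_{\bar\imath,n-1}(Y_t)-T_{\bar\imath}(Y'_t)\big\rangle\le\tfrac12|Z_t|^2+A\rho^{n-1}w_{\bar\imath}(Y'_t).
$$

The weight is evaluated at $Y_t'$, whose law is exactly $P_i(x',\cdot)$. Its expectation is therefore at most $w/\rho$. Strong convexity of $V_{\bar\imath}$ now yields

$$
\tfrac12f'(t)\le s\langle z,\mathbb EZ_t\rangle-\tfrac12f(t)+A\rho^{n-2}w+\tfrac12\sigma^2(t).
$$

Average this inequality over $[0,M]$, and use $f(M)\ge0$ together with (9) and (11). With $Q=Q_i[T_{i,n}](x,x')$, we find

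$$
Q+\tfrac12(|z|^2+\bar f)\le A\rho^{n-2}w+\frac{CK^{10}}M\big(\rho^nw+|z|^2+\bar f\big).
$$

The constant $C$ does not depend on $n$ or $C_0$. Choose $C_0$ so that $CK^{10}/M\le1/(8K)$. Since $\rho^{-2}+\frac1{8K}\le1+\frac1{2K}$, we conclude that

$$
Q+\tfrac14(|z|^2+\bar f)\le\Big(1+\frac1{2K}\Big)A\rho^nw. \tag{12}
$$

**Closing the induction.** We have $Q\le s|z|\bar f^{1/2}\le\frac K2(|z|^2+\bar f)$. The left side of (12) is therefore at least $(1+\frac1{2K})Q$, which proves (6). When $x'=x$ we have $Q=0$, and (12) gives $\bar f\le6A\rho^nw$. This proves (7). ∎

### 4.5 Proof of Theorem 2

We construct an algorithm with error at most $10\delta$, and the theorem follows by rescaling $\delta$. Set

$$
k=\lceil CK\log(K/\delta)\rceil,\qquad b=\frac1{200k},\qquad\beta=\frac b{8k},
$$

with $C$ sufficiently large. In this proof, a quantity is called *polynomial* if it is bounded by a universal power of $\kappa Kd\log(1/\delta)$.

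#### Step 1: Rough potentials

We construct random functions $\psi_0,\psi_1$ such that

$$
\sup_x|\psi_i(x)-\Lambda_i(x)|\le\beta\qquad(i=0,1) \tag{13}
$$

with probability at least $1-\delta$, and such that evaluating $\psi_i(x)$ always takes at most

$$
\kappa^2\big(K\omega(x)/\beta\big)^{CK\log(2K)}\log(1/\delta) \tag{14}
$$

queries.

Given $x$, let $r=\lceil\omega(x)\rceil$. Round each coordinate of $x$ toward zero to a multiple of $\beta/(6K^2r^2)$, and call the result $z$. On the segment from $z$ to $x$ we have $|\nabla\Lambda_i|\le3K^2r$. Since $\sqrt d\le r$, it follows that $|\Lambda_i(x)-\Lambda_i(z)|\le\beta/2$. For each $r$, there are at most $N_r=(13K^2r^3/\beta)^d$ possible points $z$.

We estimate $\Lambda_i(z)=\int_0^1s\langle z,T_i(tz)\rangle\,dt$ as follows. Draw $t$ uniformly from $[0,1]$, and draw $Y$ using Theorem 1(a) at the point $tz$ with tolerance $\beta/(4Kr^2)$. The variable $s\langle z,Y\rangle$ has bias at most $\beta/4$ and second moment at most $12K^4r^4$. By Chebyshev's inequality, an average of $\lceil CK^4r^4/\beta^2\rceil$ copies is within $\beta/2$ of $\Lambda_i(z)$ with probability at least $7/8$.

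Stop this computation, and return $0$, if it exceeds eight times the bound on its expected cost. It then succeeds with probability at least $3/4$. The median of $C\log(4r^2N_r/\delta)$ independent repetitions fails with probability at most $\delta/(4r^2N_r)$.

Let $\psi_i(x)$ be this median. It is computed the first time the triple $(i,r,z)$ is needed, and then stored. A union bound over all triples proves (13), and Theorem 1 gives (14). The table of medians is independent of all other randomness. From now on we condition on a table that satisfies (13).

Write $\widehat P_i=P_i^{\psi_{\bar\imath}}$. By (13),

$$
e^{-2\beta}P_i(x,\cdot)\le\widehat P_i(x,\cdot)\le e^{2\beta}P_i(x,\cdot). \tag{15}
$$

Steps 2 to 4 assume exact draws from $\mu_0$ and $\widehat P_i(x,\cdot)$. Step 5 removes this assumption.

#### Step 2: Sinkhorn's iteration from the rough potentials

Let $\psi_i^{(0)}=\psi_i$ and $\psi_i^{(j)}=\mathcal S_i\psi_{\bar\imath}^{(j-1)}$. The covariance of $P_i(x,\cdot)$ is at most $I$. Hence, by (15), the mean of $\widehat P_i(x,\cdot)$ is within distance $1$ of $T_i(x)$, and its covariance is at most $2I$.

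It follows from this and the Brascamp–Lieb inequality that every $\psi_i^{(j)}$ with $j\ge1$ is convex with Lipschitz gradient. Lemma 5 gives

$$
\sup_x|\nabla\psi_i^{(k)}(x)-\nabla\Lambda_i(x)|^2\le(4s^2+2)\,\frac{s^2}2\Big(\frac s{1+s}\Big)^{k-1}\le3K^4e^{-(k-1)/(2K)}\le\delta^2.
$$

Let $P^{(k)}(x,\cdot)$ denote $P_0^\psi(x,\cdot)$ with $\psi=\psi_1^{(k)}$. This law is $1$-strongly log-concave. Its log-Sobolev inequality and Pinsker's inequality give

$$
\|P^{(k)}(x,\cdot)-P_0(x,\cdot)\|_{\rm TV}\le\delta/2\qquad\text{for all }x. \tag{16}
$$

#### Step 3: Bounded estimates of the correction

We estimate $\psi_i^{(k)}-\psi_i$ by linearizing the iteration around the rough potentials. The linear part is an expectation along a single Markov path. The remainder is of second order and can be evaluated rarely. Linearization around a rough estimate appears in Grill et al. (2019), and branching representations of power series appear in Henry-Labordère et al. (2014).

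**The residual.** Let $h_i=\mathcal S_i\psi_{\bar\imath}-\psi_i$. By (2) and (13), $|h_i|\le3\beta$.

If $t$ is uniform on $[0,1]$ and $Y\sim\widehat P_i(tx,\cdot)$, then $s\langle x,Y\rangle$ has mean $\mathcal S_i\psi_{\bar\imath}(x)$. By (15), Lemma 4(a) and Gaussian concentration, its sub-Gaussian norm is at most $CK^2\omega(x)^2$.

Average $\lceil CK^4\omega(x)^4\beta^{-2}\log(k/\delta)\rceil$ independent copies, subtract $\psi_i(x)$, and clip to $[-4\beta,4\beta]$. Call the result $H_i(x)$, and let $\tilde h_i(x)=\mathbb EH_i(x)$. Clipping has an effect only when the average deviates from its mean by more than $\beta$. Integrating the sub-Gaussian tail therefore gives $|\tilde h_i-h_i|\le\delta/k$.

Define

$$
u_i^{(0)}=0,\qquad u_i^{(j)}=\tilde h_i+\log\widehat P_i\exp\big(-u_{\bar\imath}^{(j-1)}\big). \tag{17}
$$

With $h_i$ in place of $\tilde h_i$, this recursion would produce $\psi_i^{(j)}-\psi_i$ up to an additive constant. The map $u\mapsto\log\widehat P_ie^{-u}$ is $1$-Lipschitz in the uniform norm. Consequently, for some constant $a_i$,

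$$
\sup_x\big|\psi_i(x)+u_i^{(k)}(x)-\psi_i^{(k)}(x)-a_i\big|\le\delta. \tag{18}
$$

We now drop the side index, which alternates with each application of $\widehat P$. Put $\mathcal N(u)=\log\widehat Pe^{-u}+\widehat Pu$. Unrolling (17) gives

$$
u^{(j)}=\sum_{l=0}^{j-1}(-\widehat P)^l\big[\tilde h+\mathcal N(u^{(j-1-l)})\big]. \tag{19}
$$

**The remainder.** Suppose that we can draw independent estimates $U(y)\in[-b,b]$ with mean $u(y)$. A *probe* at $x$ draws $Y\sim\widehat P(x,\cdot)$, an independent $J\sim\mathrm{Poisson}(1)$, and $J$ estimates $U_1,\dots,U_J$ at $Y$. It forms

$$
\Pi=e\prod_{l=1}^J(-U_l),\qquad\alpha=\Pi\,\mathbf 1\{J\ge1\},\qquad\alpha'=\Pi\,\mathbf 1\{J\ge2\}.
$$

The exponential series shows that $\mathbb E\alpha=\widehat P(e^{-u}-1)(x)$ and $\mathbb E\alpha'=\widehat P(e^{-u}-1+u)(x)$. Moreover, $|\alpha|\le eb$ and $|\alpha'|\le eb^2$.

Draw $G$ with $\mathbb P(G=g)=2^{1-g}$ for $g\ge2$. From $G+1$ independent probes, form

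$$
\widehat{\mathcal N}(x)=\alpha'_0-\frac1{2G}\prod_{g=1}^G(-2\alpha_g).
$$

By the logarithmic series,

$$
\mathbb E\widehat{\mathcal N}(x)=\mathbb E\alpha'+\log(1+\mathbb E\alpha)-\mathbb E\alpha=\mathcal N(u)(x).
$$

We have $|\widehat{\mathcal N}|\le(e+e^2)b^2\le11b^2$. The expected number of estimates used is $\mathbb E(G+1)=4$.

**The estimator.** Let $U^{(0)}=0$. For $1\le j\le k$, run the $\widehat P$-chain $X_0=x,X_1,\dots,X_{j-1}$. Independently draw $l_*$ uniformly from $\{0,\dots,j-1\}$ and $\xi\sim\mathrm{Bernoulli}(1/8)$. Set

$$
U^{(j)}(x)=\sum_{l=0}^{j-1}(-1)^lH(X_l)+8j\,\xi\,(-1)^{l_*}\widehat{\mathcal N}(X_{l_*}).
$$

Here $\widehat{\mathcal N}$ uses recursive calls to $U^{(j-1-l_*)}$ and is computed only if $\xi=1$. By (19) and induction on $j$,

$$
\mathbb EU^{(j)}(x)=u^{(j)}(x),\qquad|U^{(j)}(x)|\le4k\beta+88kb^2\le b. \tag{20}
$$

Each call makes at most $1/2$ direct recursive calls in expectation.

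#### Step 4: The accept-reject step

We use the Poisson product estimator (Beskos et al., 2006) as an acceptance probability, as in Chen et al. (2026). Draw $X\sim\mu_0$ once, and repeat the following trial until it accepts.

1. Draw $Y\sim\widehat P_0(X,\cdot)$ and $J\sim\mathrm{Poisson}(1)$.
2. Draw $J$ independent copies $U_1,\dots,U_J$ of $U^{(k)}(Y)$.
3. Accept and output $(X,Y)$ with probability $\prod_{l=1}^J(1-b-U_l)$.

By (20), the product lies in $[0,1]$, and its mean given $Y$ is $\exp(-b-u_1^{(k)}(Y))$. Given $X=x$, the accepted point therefore has law proportional to $e^{-u_1^{(k)}(y)}\widehat P_0(x,dy)$.

By (18), this law is within total variation distance $e^{2\delta}-1\le3\delta$ of $P^{(k)}(x,\cdot)$. Together with (16), this shows that the output is within $4\delta$ of $\gamma$.

#### Step 5: Implementation and cost

**The number of calls.** A trial with $J=0$ always accepts. For an upper bound on the cost, continue the trials until the first one with $J=0$. The shape of the whole computation is then determined by the variables $J,G,\xi,l_*$, independently of the sampled points.

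The number of trials is geometric. The recursive calls are dominated by subcritical Galton–Watson trees with a fixed offspring law that has an exponential moment. The number of probes per call also has an exponential moment. Hence the total number of trials, probes and calls has an exponential tail with universal constants. It is at most $C\log(1/\delta)$ except with probability $\delta$.

**The location of the points.** Call $X$, the proposals, the chain points and the probe points *nodes*. Each node is reached from $X$ by at most $k+1$ steps of $\widehat P$. We have $\mu_iP_i=\mu_{\bar\imath}$ and $e^{2\beta(k+1)}\le2$. Given the shape, (15) therefore shows that each node has law at most $2\mu_0$ or $2\mu_1$.

Since $\mu_i(|x|>\sqrt d+t)\le e^{-t^2/2}$, all nodes have polynomial norm except with a further probability $\delta$. Abort, with an arbitrary output, if either of these two bounds is violated. The algorithm then needs at most a polynomial number $N$ of exact draws, including those used for $H$. Each draw is from $\mu_0$, or from $\widehat P_i(x,\cdot)$ with $|x|$ polynomial.

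**The draws.** We use the lazy Metropolized random walk. Let $g$ be $1$-strongly convex and $L'$-smooth, with minimizer $y_*$. We need two published facts about the density proportional to $e^{-g}$.

- The Metropolis chain with increments $\mathcal N(0,(L'd)^{-1}I)$ has spectral gap at least $c/(L'd)$ (Andrieu et al., 2024, Theorem 1).
- The density of $\mathcal N(0,(2L')^{-1}I)$ is at most $\exp(\frac d2\log(2L')+L'|y_*|^2)$ times the target density (Dwivedi et al., 2019, Section 3.2.1).

These facts apply to $\mu_0$. They also apply to $P_i(x,\cdot)$, with $L'=\kappa+s^2$ and $|y_*|\le s|x-T_{\bar\imath}(0)|\le CK^2\omega(x)$.

For a target density $p$ and a symmetric increment density $q$, the Metropolis chain has Dirichlet form

$$
\tfrac12\iint(v(y)-v(y'))^2\min\{p(y),p(y')\}\,q(y-y')\,dy\,dy'.
$$

Passing from $P_i(x,\cdot)$ to $\widehat P_i(x,\cdot)$ changes this form, the variance and the initial density ratio by factors of at most $2$, by (15). Thus polynomially many steps give each required draw to total variation error $\delta/N$. Each step evaluates $V_{\bar\imath}$ and $\psi_{\bar\imath}$ once. Replacing all the exact draws adds at most $\delta$ to the error.

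Every point examined by these walks is a Gaussian initial point plus polynomially many Gaussian increments. All such points have polynomial norm except with probability $\delta$, and we abort otherwise. The algorithm therefore evaluates the rough potentials at polynomially many points of polynomial norm. The bound (14) gives the claimed number of queries. The errors from Steps 1, 4 and 5 sum to at most $10\delta$. ∎

### 4.6 Proof of Corollary 3

We first bound the effect of regularization, with explicit dependence on $d$. Carlier et al. (2023) prove bounds of the same order in $\varepsilon$ from the same duality gap.

By Caffarelli's contraction theorem (Caffarelli, 2000; see also Chewi and Pooladian, 2023), the conditions $\nabla^2V_0\preceq\kappa I$ and $\nabla^2V_1\succeq I$ imply that $\nabla\phi$ is $\sqrt\kappa$-Lipschitz. Hence $D(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle$ satisfies

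$$
D(x,y)\ge\frac{|y-\nabla\phi(x)|^2}{2\sqrt\kappa},\qquad D(x,\nabla\phi(x'))\le\frac{\sqrt\kappa}2|x-x'|^2.
$$

For any coupling, $\mathbb ED$ equals the excess of its transport cost over the optimal cost.

Let $X\sim\mu_0$ and $Z=X+\sqrt t\,\zeta$, where $\zeta$ is an independent standard Gaussian. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then $(X,\nabla\phi(X'))$ couples $\mu_0$ and $\mu_1$, and

$$
\mathbb E|X-X'|^2=2\,\mathbb E|X-\mathbb E[X|Z]|^2\le2td.
$$

The KL term of this coupling in (1) is at most the mutual information $I(X;Z)$. Since $\mathrm{Cov}(X)\preceq I$, we have $I(X;Z)\le\frac d2\log(1+1/t)$. Comparing this coupling with the minimizer $\gamma$, and taking $t=\varepsilon/\sqrt\kappa$, gives

$$
\mathbb E_\gamma|Y-\nabla\phi(X)|^2\le\sqrt\kappa\,\varepsilon d\,\big(2+\log(1+\sqrt\kappa/\varepsilon)\big).
$$

For $s=C\sqrt\kappa\,\delta^{-2}\log(\kappa/\delta)$, the right side is at most $\delta^2d/64$. Part (a) now follows from Theorem 1(a) with tolerance $\delta/4$.

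For part (b), use Theorem 1(b) with tolerance $\delta/8$ to draw $N=\lceil32\kappa/\delta^2\rceil$ independent pairs $(\widehat X_l,\widehat Y_l)$. Couple them with exact independent pairs $(X_l,Y_l)\sim\gamma$. Define $\widehat W,\widetilde W\ge0$ by

$$
\widehat W^2=\frac1N\sum_l|\widehat X_l-\widehat Y_l|^2,\qquad\widetilde W^2=\frac1N\sum_l|X_l-\nabla\phi(X_l)|^2.
$$

The triangle inequality gives $\|\widehat W-\widetilde W\|_{L^2}\le\delta\sqrt d/2$.

The variable $\widetilde W$ is a $2\sqrt{\kappa/N}$-Lipschitz function of $(X_1,\dots,X_N)$. By the Poincaré inequality, its variance is at most $4\kappa/N$. Since $\mathbb E\widetilde W^2=W_2(\mu_0,\mu_1)^2$, we obtain

$$
\mathbb E\big(\widetilde W-W_2(\mu_0,\mu_1)\big)^2\le2\,\mathrm{Var}(\widetilde W)\le\delta^2/4.
$$

Combining the two bounds proves part (b). If the marginals were translated to satisfy (3), the same argument applies after translating the sampled pairs back. ∎

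## 5 Discussion

At every fixed regularization, the entropic plan between smooth, strongly log-concave densities can be sampled in polynomial time. The query cost is independent of the dimension for normalized Wasserstein error, and polylogarithmic in the inverse tolerance for total variation error. The algorithms evaluate the potentials only at the points they visit. We have not optimized the constants, and we make no claim of practical efficiency.

The main remaining question is the dependence on the regularization. Our exponent is of order $K\log(2K)$, because the recursion needs order $K$ levels to halve the error and branches at each level. We do not know whether the cost can be polynomial in $K$, $d$ and $1/\delta$ jointly. Such a bound would turn Corollary 3 into a fully polynomial approximation scheme. It would also be useful to replace strong log-concavity with a functional inequality. This seems to need a new idea, since both the monotonicity gap and the coupling between levels rely on convexity.

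## Appendix A: Basic properties of the conditional laws

Let $g$ be $1$-strongly convex with Lipschitz gradient. The density proportional to $e^{-g}$ has covariance at most $I$, satisfies the Poincaré and log-Sobolev inequalities with constant $1$, and has Gaussian concentration (Bakry et al., 2014). Integration by parts gives

$$
\mathbb E\langle Y,\nabla g(Y)\rangle=d. \tag{21}
$$

Two solutions of $dY_t=-\nabla g(Y_t)\,dt+\sqrt2\,dB_t$ with the same Brownian path approach each other at rate $e^{-t}$. Hence the solution started from $0$ at time $-u$ converges in $L^2$ as $u\to\infty$. The limit is a stationary solution, and it is a function of the past increments of $B$ that commutes with time shifts. In particular, such solutions for different potentials are jointly stationary when they share $B$.

**Proof of Lemma 4.** The law $P_i(x,\cdot)$ is $1$-strongly log-concave, because $\Lambda_{\bar\imath}$ is convex. Thus $\nabla T_i(x)=s\,\mathrm{Cov}(P_i(x,\cdot))$ lies between $0$ and $sI$.

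Identity (21) for $V_i$ gives $\mathbb E_{\mu_i}|X|^2\le d$. The $\mu_i$-average of $T_i$ is the mean of $\mu_{\bar\imath}$, so $|T_i(0)|\le(1+s)\sqrt d$. Therefore $|T_i(x)|\le2K\sqrt d+K|x|$. Part (a) follows from the Cauchy–Schwarz inequality and the covariance bound.

For part (b), let $Z_t$ be the difference of the solutions of (4) with parameters $x$ and $x'$, started at the same point. Strong convexity gives

$$
\tfrac12\tfrac d{dt}|Z_t|^2\le-|Z_t|^2+s|x-x'|\,|Z_t|.
$$

Hence $|Z_t|\le s|x-x'|$ at all times, and the bound passes to the stationary limit.

For part (c), monotonicity gives

$$
s\langle x,T_i(x)\rangle\ge-2K^2\sqrt d\,|x|\ge-\tfrac12|x|^2-2K^4d.
$$

Thus $w_i(x)\ge\frac12|x|^2+8K^4d$. The upper bound on $w_i$ follows from part (a).

Finally, apply (21) to $Y\sim P_i(x,\cdot)$ and use $\langle y,\nabla V_{\bar\imath}(y)\rangle\ge|y|^2$. This gives

$$
\mathbb E\big[|Y|^2+s\langle Y,T_{\bar\imath}(Y)\rangle\big]\le d+s\langle x,T_i(x)\rangle.
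$$

Consequently $P_iw_{\bar\imath}\le w_i+d\le(1+\frac1{8K})w_i$. ∎
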